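# Exact limits on improving threshold estimators of population size from length-biased samples

Claude

*Autonomous unpublished manuscript*

## Abstract

When capture probabilities vary between individuals, the Horvitz–Thompson estimator of the population size $N$ can have infinite mean squared error. Johndrow, Lum and Manrique-Vallier restore finite risk by discarding individuals whose capture probability is below a threshold. We determine how far this estimator can be improved as $N\to\infty$, in the model of their risk analysis, where the capture probabilities of captured individuals are observed. Over classes of capture densities with $s$ bounded derivatives, the maximal risk of the best threshold is asymptotically $s+1$ times the minimax risk. Over analytic classes the minimax risk falls from order $N\log N$ to order $N\log\log N$, again with an exact constant. We then consider estimators that, like thresholding, are never biased upward for any population. For these the best possible gain is exactly $(s+1)/(1+s/e)$ with $s$ derivatives and exactly $e$ on analytic classes. No such estimator gains asymptotically more than a factor $e$ at any fixed capture distribution, smooth or not, for which the Horvitz–Thompson risk is infinite.

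## 1 Introduction

Capture-recapture studies estimate the size $N$ of a closed population from incomplete lists of its members. The main obstacle is capture heterogeneity. Individuals who are hard to capture leave almost no trace in the data, so populations of very different sizes can be indistinguishable (Link, 2003). One established response is to aim at a lower bound for $N$ (Chao, 1987; Mao and Lindsay, 2007).

Johndrow, Lum and Manrique-Vallier (2016, 2019) treat the difficulty as one of length bias. Let $P\sim F$ be an individual's probability of appearing on some list. Even when $P$ is recorded for everyone captured, the Horvitz–Thompson estimator has risk $N\{E_F(P^{-1})-1\}$. This is infinite for the uniform distribution, and for every beta distribution whose first parameter is at most one. They propose to count only individuals with $P>\alpha$, and show that the resulting estimator has finite risk even as an estimator of $N$. They also study histogram estimators when $F$ has a twice continuously differentiable density. Their comparisons are between particular estimators, and leave open how much lower the risk can go.

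Related questions arise in inverse probability weighting with small propensity scores. Khan and Tamer (2010) show that the parametric rate can fail. Ma and Wang (2020) and Sasaki and Ura (2022) correct the bias of trimming by polynomial extrapolation, an idea that we also use. Mou et al. (2023) determine local minimax risks over kernel classes up to constant factors, and Shirota (2026) obtains the order $n^{-1}\log n$ at critical overlap. Bounds up to constants cannot settle our question, because thresholding already has the optimal order for every finite degree of smoothness. Exact constants that depend on smoothness at a logarithmic rate are known in Wicksell's problem (Golubev and Levit, 1998; Gili et al., 2024), which is the closest precedent we know for our finite-smoothness result.

In this article we find exact constants for population size. Our first contribution is one formula for the asymptotic minimax risk over classes defined by bounds on finitely or infinitely many derivatives. With two derivatives, thresholding can be improved by a factor of three and no more. We also find the exact price, on rougher densities, of attaining the analytic rate.

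These gains come from extrapolating toward zero, which can overstate $N$ if the smoothness assumption is false. Our second contribution is the exact minimax risk among estimators whose expectation never exceeds $N$, whatever the capture distribution. Such estimators can remove the fraction $1-1/e$ of the excess risk of thresholding, and no more. We have not seen an efficiency bound of this form elsewhere. Table 1 summarizes the minimax results.

| Estimators | $s$ bounded derivatives | Analytic |
|---|---|---|
| Best threshold | $\frac12\log N$ | $\frac12\log N$ |
| Never biased upward | $\frac{1+s/e}{2(s+1)}\log N$ | $\frac1{2e}\log N$ |
| Unrestricted | $\frac1{2(s+1)}\log N$ | $2\log\log N$ |

*Table 1: Least asymptotic maximal risk divided by $AN$, where $A$ is the supremum of $f(0)$ over the class of densities.*

## 2 Length-biased sampling and threshold estimators

Let $N\in\{0,1,\ldots\}$, and let $p_1,\ldots,p_N$ be independent draws from a distribution $F$ on $(0,1]$. Individual $i$ is captured with probability $p_i$, independently of the others. We observe the number $m$ of captures and the corresponding probabilities $y_1,\ldots,y_m$. With $\mu=E_F(P)$, we have $m\sim\mathrm{Binomial}(N,\mu)$, and given $m$ the $y_i$ are independent with distribution $pF(dp)/\mu$.

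An estimator is a real-valued function of these data. Its risk is $\Delta_F^2(\widehat N,N)=E_{N,F}(\widehat N-N)^2$, and we write $f$ in place of $F$ when there is a density. By the *threshold estimator* we mean the empirical measure estimator of Johndrow et al.,
$$\widehat N_\alpha=\sum_{i=1}^m y_i^{-1}1\{y_i>\alpha\}.$$
It is a sum of $N$ independent contributions, so
$$\Delta_F^2(\widehat N_\alpha,N)=N\int_{(\alpha,1]}p^{-1}F(dp)-N\{1-F(\alpha)\}^2+N^2F(\alpha)^2. \tag{1}$$
Our benchmark is $\rho_N(F)=\inf_{\alpha\ge0}\Delta_F^2(\widehat N_\alpha,N)$, the risk of the best threshold chosen with knowledge of $N$ and $F$.

We say that a family $\mathcal E$ of estimators has *asymptotic minimax risk* $r_N$ over a class $\mathcal F$ if
$$\inf_{\widehat N\in\mathcal E}\ \limsup_{N\to\infty}\ r_N^{-1}\sup_{f\in\mathcal F}\Delta_f^2(\widehat N,N)=1 .$$
Here an estimator may depend on $\mathcal F$, but not on $N$.

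**Remark 2.1.** In the $M^{th}$ model with a fixed link and fixed list effects, the distribution of a captured individual's history is determined by its capture probability. Averaging an estimator based on histories over this distribution preserves its mean and does not increase its risk. Our lower bounds therefore also hold for such estimators. Our upper bounds require the $y_i$.

## 3 Estimation of $N$ with a smooth capture density

### 3.1 Risk of arbitrary estimators

**Definition 3.1 (Smoothness classes).** Let $s\in\{0,1,\ldots,\infty\}$. Fix finite constants $B_k\ge1$ for the integers $0\le k\le s$, with $B_0>1$. The class $\mathcal F$ consists of the probability densities $f\in C^s[0,1]$ with $\|f^{(k)}\|_\infty\le k!B_k$ for all these $k$. It is *analytic* if $s=\infty$ and $\log B_k=O(k)$. Put $A=\sup_{f\in\mathcal F}f(0)$ and, for $n\ge1$,
$$\Lambda(n)=\min_{0\le k\le s}\left\{\frac{\log(n^{1/2}B_k)}{k+1}+2\log(k+1)\right\}.$$

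The optimal estimator keeps the weight $1/p$ above a threshold and uses a polynomial weight below it. For $m\ge1$, let $k$ be the least minimizer in $\Lambda(m)$ and put $\alpha_m=(m^{1/2}B_k)^{-1/(k+1)}$. With $\mathcal L_k$ the Legendre polynomial of degree $k$, define
$$w_m(p)=\frac{1-\mathcal L_k(1-2p/\alpha_m)1\{p\le\alpha_m\}}{p},\qquad \widetilde N=\sum_{i=1}^m w_m(y_i). \tag{2}$$
Degree zero gives thresholding. Degrees one and two give the weights $2/\alpha_m$ and $6(1-p/\alpha_m)/\alpha_m$ below the threshold. For analytic classes the degree grows with the sample size, as in the support size estimator of Wu and Yang (2019). Proofs of all results are in the Appendix.

**Theorem 3.2 (Minimax risk).** *For every class in Definition 3.1, the family of all estimators has asymptotic minimax risk $AN\Lambda(N)$. Moreover, for a constant $C$ depending only on the class and all $N\ge1$,*
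$$\sup_{f\in\mathcal F}\Delta_f^2(\widetilde N,N)\le AN\Lambda(N)+CN .$$

In contrast, the leading risk of the best threshold does not respond to smoothness.

**Corollary 3.3 (Comparison with thresholding).** *For every class in Definition 3.1, $\sup_{f\in\mathcal F}\rho_N(f)\sim\frac12AN\log N$. The asymptotic minimax risk is*
$$\frac{AN\log N}{2(s+1)}\quad\text{if }s<\infty,\qquad\qquad 2AN\log\log N\quad\text{if the class is analytic}.$$

Thresholding is thus asymptotically minimax for $s=0$, and loses a factor of three for $s=2$. Even analyticity does not restore risk of order $N$.

### 3.2 Unknown smoothness

One might hope to attain the analytic rate when it is available and otherwise match thresholding. As in other linear functional problems (Lepski, 1990; Brown and Low, 1996), this is impossible.

**Theorem 3.4 (Cost of the analytic rate).** *Let $\mathcal F$ be a class with $1\le s<\infty$. Let $\mathcal F'\subset\mathcal F$ be an analytic class, and put $A'=\sup_{f\in\mathcal F'}f(0)$. The estimators whose maximal risk over $\mathcal F'$ is $O(N\log\log N)$ have asymptotic minimax risk*
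$$\frac{A'N\log N\,\log\log N}{s+1}$$
*over $\mathcal F$.*

Every estimator with the analytic rate on $\mathcal F'$ is therefore worse than thresholding on $\mathcal F$ by an unbounded factor.

## 4 Conservative estimation of $N$

### 4.1 Risk over smoothness classes

Threshold estimators have a guarantee that needs no assumption on $F$.

**Definition 4.1 (Conservative estimators).** An estimator is *conservative* if $E_{N,F}(\widehat N)\le N$ for every $N$ and every distribution $F$ on $(0,1]$.

We keep this guarantee for all populations and ask for low risk at the smooth ones.

**Theorem 4.2 (Minimax risk of conservative estimators).** *For every class in Definition 3.1, the conservative estimators have asymptotic minimax risk*
$$AN\left[\Lambda(N)+e^{-1}\left\{\tfrac12\log N-\Lambda(N)\right\}\right].$$
*The same holds for the nonnegative conservative estimators.*

The gain over thresholding is $(s+1)/(1+s/e)$ for finite $s$, which is about $1.73$ for $s=2$. For analytic classes it is $e$.

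A one-dimensional problem explains the constant. Let $X\sim\mathrm{Normal}(x,1)$, and require $E_x\delta(X)\le x$ for all $x$. Applying the Cauchy–Schwarz inequality to the constraint at $x=-1$ gives $E_0\delta(X)^2\ge1/e$. The rule $\delta(X)=-e^{-X-3/2}$ satisfies every constraint and attains this value. In our problem, $X$ corresponds to the standardized difference between a truncated Horvitz–Thompson estimator and $\widetilde N$.

### 4.2 Risk at an arbitrary capture distribution

The ceiling $e$ holds without smoothness and without taking a worst case.

**Theorem 4.3 (Least conservative risk at a given population).** *Fix $F$ with $E_F(P^{-1})=\infty$. Let $b=b_N$ be the positive solution of $b=NE_F\min\{1,(bP)^{-1}\}$, and put*
$$Q_N=NE_F\left[P\min\{1,(bP)^{-2}\}\right].$$
*Then $Q_N\le1$ and $\rho_N(F)\le b_N^2$. As $N\to\infty$,*
$$\inf_{\widehat N\ \mathrm{conservative}}\Delta_F^2(\widehat N,N)\sim b_N^2e^{-Q_N}\ \ge\ e^{-1}\rho_N(F).$$

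This infimum allows the estimator to be designed for the particular pair $(N,F)$, and the estimator that attains it in our proof is so designed. The bound is explicit for the beta examples of Johndrow et al.

**Corollary 4.4 (Beta heterogeneity).** *Let $F$ be a beta distribution with first parameter $a\le1$. The ratio of $\rho_N(F)$ to the infimum in Theorem 4.3 converges to $e$ if $a=1$, and to*
$$\frac{1+a}{2}\,\{2(1-a)\}^{(1-a)/(1+a)}\,e^{2a/(1+a)}$$
*if $a<1$.*

The limit is about $1.46$ at $a=1/2$ and tends to one as $a\to0$.

## 5 Discussion

When capture probabilities are observed and the Horvitz–Thompson risk is infinite, a well-chosen threshold is close to the best that can be done without permitting upward bias. An asymptotic gain of more than $e$ requires an estimator that overstates some population on average. Since $3>e$, this already applies to any estimator that makes full use of two derivatives.

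The results are first-order statements. Their leading terms exceed order $N$ only by logarithmic factors, so the gains at moderate sample sizes may be much smaller. The conservative estimators below are constructed to prove sharpness, and we have not studied their practical performance. We do not claim that the lower bounds are sharp when only capture histories are available.

## A Appendix

### A.1 Preliminaries

Integrals without limits are over $[0,1]$. The constant $C$ may change from line to line, but does not depend on $N$, $n$, $m$ or $f$.

Every $f\in\mathcal F$ satisfies
$$f(p)\le A+Cp,\qquad (2B_0)^{-1}\le\mu\le1-(2B_0)^{-1}.$$
The first bound follows from $|f'|\le B_1$ if $s\ge1$, and from $A=B_0$ if $s=0$.

The function $\Lambda$ is nondecreasing, and $\Lambda(n')\le\Lambda(n)+\frac12\log(n'/n)$ for $n'\ge n$. Dropping $B_k$ and minimizing over real $k$ gives $\Lambda(n)\ge2\log\log n-C$, so $\Lambda(n)\to\infty$. The terms $k=0,1$ give
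$$e^{\Lambda(n)}\le B_0n^{1/2},\qquad\text{and}\qquad e^{\Lambda(n)}\le Cn^{1/4}\ \text{ if }s\ge1. \tag{3}$$

The lower bounds use a random population size. For a nonnegative function $\nu$ with integral $|\nu|$, let $E_\nu$ denote expectation when $N\sim\mathrm{Poisson}(|\nu|)$ and $f=\nu/|\nu|$. The observations then form a Poisson process with intensity $p\nu(p)$.

**Lemma A.1 (Poissonization).** *Suppose that, for large $N$, $r_N/N$ is nondecreasing and unbounded and $r_N/N^2$ is nonincreasing. If $\limsup_N r_N^{-1}\sup_{f\in\mathcal F}\Delta_f^2(\widehat N,N)<c<\infty$, then*
$$E_\nu(\widehat N-|\nu|)^2\le\{c+o(1)\}r_n$$
*along any sequence with $n\to\infty$, $|\nu|/n\to1$ and $\nu/|\nu|\in\mathcal F$.*

*Proof.* Choose $N_0$ so that, from $N_0$ on, the monotonicity conditions hold and the maximal risk is at most $cr_N$. For $N<N_0$, the law of the data is at most $(1-\mu)^{-N_0}$ times its law under $(N_0,f)$. The risks for these $N$ are therefore uniformly bounded. For $N,n\ge N_0$ we have $r_N\le r_n\max\{N/n,(N/n)^2\}$, and the expectation of this maximum tends to one. Hence $E_\nu(\widehat N-N)^2\le\{c+o(1)\}r_n$. Finally, $E_\nu(N-|\nu|)^2=|\nu|=o(r_n)$, and Minkowski's inequality gives the result. ∎

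All the risk sequences in Theorems 3.2, 3.4 and 4.2 satisfy these conditions. We also need an approximation to $1/p$ that respects all the derivative bounds at once.

**Lemma A.2 (A smooth perturbation).** *Put $h=2e^{-\Lambda(n)}$, $J(x)=x^{-1/2}\sin(x^{1/2})$ and $\phi(p)=\{1-J(p/h)\}/p$. Then $0\le\phi\le(4h)^{-1}$, and $\|\phi^{(k)}\|_\infty\le n^{1/2}k!B_k$ for all $k\le s$. For any fixed positive continuous $f_0$ on $[0,1]$, as $n\to\infty$,*
$$\int\phi\sim\Lambda(n),\qquad \int p\phi^2/f_0\sim\Lambda(n)/f_0(0).$$

*Proof.* Starting from $J(x)=\int_0^1\cos(tx^{1/2})\,dt$, repeated differentiation and integration by parts give
$$J^{(j)}(x)=\frac{(-1)^j}{4^jj!}\int_0^1(1-t^2)^j\cos(tx^{1/2})\,dt .$$
Thus $|J^{(j)}|\le(4^jj!)^{-1}$ on $[0,\infty)$. Since $\phi(p)=-h^{-1}\int_0^1J'(tp/h)\,dt$,
$$\frac{\|\phi^{(k)}\|_\infty}{k!}\le\frac{1}{(4h)^{k+1}\{(k+1)!\}^2}\le\left\{\frac{e^2}{8}\,\frac{e^{\Lambda(n)}}{(k+1)^2}\right\}^{k+1}\le n^{1/2}B_k .$$
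Here we used $j!\ge(j/e)^j$, $e^2<8$ and the definition of $\Lambda$. The first inequality with $k=0$ gives $\phi\le(4h)^{-1}$, and $J\le1$ gives $\phi\ge0$.

Next, $|p\phi(p)-1|\le\min\{1,(h/p)^{1/2}\}$. Splitting the integrals at $h$ shows that $\int\phi$ and $\int p\phi^2$ both equal $\Lambda(n)+O(1)$. Any fixed interval $[\delta,1]$ with $\delta>0$ contributes $O(1)$, so the last assertion follows from continuity of $f_0$ at zero. ∎

### A.2 Proof of Theorem 3.2

*Upper bound.* Fix $m\ge1$, and write $w=w_m$ and $\alpha=\alpha_m\le1$. Then $e^{\Lambda(m)}=(k+1)^2/\alpha$. We have $\mathcal L_k(1)=1$, and on $[-1,1]$ we have $|\mathcal L_k|\le1$ and $|\mathcal L_k'|\le k(k+1)/2$. Hence
$$0\le w(p)\le\min\{e^{\Lambda(m)},2/p\}. \tag{4}$$

On $[0,\alpha]$, $w$ is a polynomial of degree less than $k$, so it is orthogonal to $1-pw=\mathcal L_k(1-2p/\alpha)$. The Christoffel–Darboux identity
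$$\frac{\mathcal L_{j-1}(x)-\mathcal L_j(x)}{1-x}=\frac1j\sum_{i<j}(2i+1)\mathcal L_i(x)$$
shows that its left side has integral $2/j$ over $[-1,1]$. Summing over $j\le k$, we obtain
$$\int pw^2=\int w=\log(1/\alpha)+2\sum_{j=1}^kj^{-1}=\Lambda(m)+O(1). \tag{5}$$
Rodrigues' formula and $k$ integrations by parts give
$$\left|\int(1-pw)f\right|=\frac{\alpha^{k+1}}{k!}\left|\int_0^1t^k(1-t)^kf^{(k)}(\alpha t)\,dt\right|\le B_k\alpha^{k+1}=m^{-1/2}.$$
Using $f\le A+Cp$ with (4) and (5), it follows that
$$|E(\widetilde N\mid m)-m/\mu|\le m^{1/2}/\mu,\qquad \operatorname{var}(\widetilde N\mid m)\le\frac m\mu\int pw^2f\le\frac m\mu\{A\Lambda(m)+C\}. \tag{6}$$
When $m=0$ we have $\widetilde N=0$. Now use $\Lambda(m)\le\Lambda(N)$, $E(m)=N\mu$ and $E(m/\mu-N)^2\le N/\mu$ to obtain the stated bound.

*Lower bound.* Fix $\epsilon\in(0,1)$. Choose $f_1\in\mathcal F$ with $f_1(0)>A-\epsilon$, and put
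$$f_0=(1-\epsilon)f_1+\epsilon,\qquad A_0=f_0(0),\qquad \eta=\epsilon(1-1/B_0).$$
Then $f_0\ge\epsilon$ and $\|f_0^{(k)}\|_\infty\le(1-\eta)k!B_k$ for all $k\le s$. Define
$$\nu_u=n(f_0+u\phi),\qquad \theta_u=|\nu_u|=n\Big(1+u\int\phi\Big),\qquad 0\le u\le\eta n^{-1/2}.$$
Lemma A.2 and $\theta_u\ge n$ show that $\nu_u/\theta_u\in\mathcal F$. Also $\theta_u/n\to1$ uniformly in $u$. Suppose that $\widehat N$ satisfies the hypothesis of Lemma A.1 with $r_N=AN\Lambda(N)$ and some $c$.

We use the van Trees argument (Gill and Levit, 1995). Give $u$ the prior density $q(u)\propto\sin^2(\pi un^{1/2}/\eta)$. It vanishes at both endpoints and has Fisher information $O(n)$. The derivative in $u$ of the joint log density is
$$S=\frac{q'(u)}{q(u)}+\sum_{i=1}^m\frac{\phi(y_i)}{f_0(y_i)+u\phi(y_i)}-n\int p\phi .$$
Under the joint law, the variance formula for Poisson sums and integration by parts in $u$ give
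$$E(S^2)\le O(n)+n\int\frac{p\phi^2}{f_0}\sim\frac{n\Lambda(n)}{A_0},\qquad E\{(\widehat N-\theta_u)S\}=n\int\phi\sim n\Lambda(n). \tag{7}$$
Fubini's theorem applies because $S$ and $\widehat N-\theta_u$ are square integrable. By the Cauchy–Schwarz inequality, $E(\widehat N-\theta_u)^2\ge\{1+o(1)\}A_0n\Lambda(n)$. Lemma A.1 yields $c\ge A_0/A$, and $A_0\to A$ as $\epsilon\to0$. ∎

### A.3 Proof of Corollary 3.3

Taking $\alpha=N^{-1/2}$ in (1) gives $\rho_N(f)\le\frac12AN\log N+CN$ on $\mathcal F$. Conversely, fix $f\in\mathcal F$ with $f(0)>0$. If $\alpha\ge N^{-1/2}\log N$, the last term of (1) is at least $\{f(0)^2+o(1)\}N\log^2N$. Otherwise the first term is at least $\{\frac12f(0)+o(1)\}N\log N$. The middle term is at least $-N$. Letting $f(0)$ approach $A$ proves the first assertion.

For finite $s$, $\Lambda(n)=\log n/(2s+2)+O(1)$. For an analytic class, taking $k=\lfloor\log n\rfloor$ and using the lower bound in Section A.1 gives $\Lambda(n)=2\log\log n+O(1)$. ∎

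### A.4 Proof of Theorem 3.4

Here $\Lambda$ and $\phi$ refer to $\mathcal F$, so the claimed risk is asymptotic to $2A'N\Lambda(N)\log\log N$.

*Lower bound.* Construct $\nu_u$ as in Section A.2, now with $f_1\in\mathcal F'$ and $f_1(0)>A'-\epsilon$. Then $f_0\in\mathcal F'$. Take
$$x^2=2(1-\epsilon)\log\log n,\qquad u=x\left[A_0/\{n\Lambda(n)\}\right]^{1/2}=o(n^{-1/2}).$$
By Lemma A.1 for $\mathcal F'$ and Markov's inequality, the event $\Omega=\{\widehat N-n>(n\log n)^{1/2}\}$ has probability $O(\log\log n/\log n)$ under $\nu_0$.

Put $g=u\phi/f_0\ge0$, so that $n\int pf_0g^2\sim x^2$. Under $\nu_u$, the log likelihood ratio of $\nu_u$ to $\nu_0$ has mean and variance
$$n\int pf_0\{(1+g)\log(1+g)-g\}\le\frac n2\int pf_0g^2,\qquad n\int pf_0(1+g)\log^2(1+g)\le n\int pf_0g^2 .$$
By Chebyshev's inequality, the likelihood ratio is at most $(\log n)^{1-\epsilon/2}$ with probability tending to one under $\nu_u$. Consequently
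$$\mathrm{pr}_{\nu_u}(\Omega)\le(\log n)^{1-\epsilon/2}\,\mathrm{pr}_{\nu_0}(\Omega)+o(1)\to0 .$$
Since $(\theta_u-n)^2\sim x^2A_0n\Lambda(n)$ is of larger order than $n\log n$, we obtain
$$E_{\nu_u}(\widehat N-\theta_u)^2\ge\{1+o(1)\}x^2A_0n\Lambda(n).$$
Apply Lemma A.1 for $\mathcal F$ and let $\epsilon\to0$.

*Upper bound.* Let $\widetilde N$ and $\widetilde N'$ be the estimators (2) for the two classes, and put $H=\widetilde N-\widetilde N'$. Set
$$t^2=2(1+\epsilon)A'\widetilde N\Lambda(m)\log\log m$$
for $m\ge3$, and $t=0$ otherwise. Use $\widetilde N'$ if $|H|\le t$ and $\widetilde N$ otherwise.

This estimator is within $t$ of $\widetilde N$, and $E(\widetilde N)=N+O(N^{1/2})$ on $\mathcal F$ by (6). Theorem 3.2 and Minkowski's inequality bound its maximal risk over $\mathcal F$ by $2\{1+\epsilon+o(1)\}A'N\Lambda(N)\log\log N$.

Now let $f\in\mathcal F'$, condition on $m$, and put $v=A'm\Lambda(m)/\mu$. By (3) and (4), $H$ is a sum of independent terms of size $O(m^{1/4})$. By (6), in which $A$ may be replaced by $A'$, its mean is $O(m^{1/2})$ and its variance is at most $\{1+o(1)\}v$. Bernstein's and Chebyshev's inequalities give, uniformly in $f$,
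$$\mathrm{pr}\{H^2>(2+\epsilon)v\log\log m\mid m\}\le(\log m)^{-1-\epsilon/2+o(1)},$$
$$\mathrm{pr}\{t^2<(2+\epsilon)v\log\log m\mid m\}=O(m^{-1}\log m).$$
Bernstein's inequality also bounds each moment of $H/v^{1/2}$ uniformly. Hölder's inequality with a sufficiently high moment gives $E(H^21\{|H|>t\}\mid m)=o(m)$. The estimator equals $\widetilde N'+H1\{|H|>t\}$, so its maximal risk over $\mathcal F'$ is $O(N\log\log N)$. Let $\epsilon\to0$. ∎

### A.5 Proof of Theorem 4.2

Write $\ell(n)=\frac12\log n-\Lambda(n)$. If $s=0$, then $\ell$ is constant and $0\le w_m(p)\le1/p$. Thus $\widetilde N$ is nonnegative and conservative, and Theorem 3.2 suffices. Assume from now on that $s\ge1$, so that $\ell(n)\ge\frac14\log n-C$.

*Lower bound.* Let $\widehat N$ be conservative and satisfy the hypothesis of Lemma A.1, with $r_N$ the claimed risk. We combine the score $S$ of Section A.2 with a likelihood ratio of the kind used by Hammersley (1950) and Chapman and Robbins (1951). Put
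$$I=(n^{-1/2},e^{-\Lambda(n)}],\qquad b=\{A_0n\ell(n)\}^{1/2},\qquad \tau(p)=\frac{1\{p\in I\}}{bp}.$$
Then $\tau<1$ for large $n$, and $\int_Ip^{-1}dp=\ell(n)$. By (3) and Lemma A.2, $f_0+u\phi=A_0+o(1)$ on $I$, uniformly in $u$. Therefore, also uniformly in $u$,
$$\int\nu_u\tau\sim b,\qquad \int p\nu_u\tau^2\to1 .$$

The likelihood ratio of the thinned population $\nu_u(1-\tau)$ to $\nu_u$ is
$$R=\exp\Big(\int p\nu_u\tau\Big)\prod_{i=1}^m\{1-\tau(y_i)\}.$$
It satisfies $E(R\mid u)=1$ and $E(R^2\mid u)=\exp(\int p\nu_u\tau^2)\to e$. The thinned density is not smooth, but conservativeness applies to it. Averaging that constraint over the Poisson population size gives
$$E\{(\widehat N-\theta_u)R\mid u\}\le-\int\nu_u\tau=-\{1+o(1)\}b .$$
Taking the expectation of the score under the thinned law gives
$$E(SR)=-n\int p\phi\tau=-\frac nb\int_I\phi,\qquad\text{where}\quad 0\le\int_I\phi\le\frac{e^{-\Lambda(n)}}{4h}=\frac18 .$$

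Let $Y=A_0S-bR/e$ and $V=A_0n\{\Lambda(n)+\ell(n)/e\}$. The cross term in $E(Y^2)$ is $O(n)=o(V)$. Together with (7), this shows that
$$E\{(\widehat N-\theta_u)Y\}\ge\{1+o(1)\}V,\qquad E(Y^2)\le\{1+o(1)\}V .$$
Hence $E(\widehat N-\theta_u)^2\ge\{1+o(1)\}V$. Lemma A.1 gives $c\ge A_0/A$, and we let $\epsilon\to0$.

*Upper bound: a bounded Gaussian rule.* Let $Z$ be standard normal and put $\psi_0(z)=z+e^{-z-3/2}$. Then $\psi_0\ge-1/2$, $\psi_0(z)\to\infty$ as $|z|\to\infty$, and
$$E\psi_0(x+Z)=x+e^{-x-1}\ge0\quad\text{for all }x.$$
Fix $\epsilon>0$ and let $\psi=\min(\psi_0,K)+\epsilon$ with $K\ge1$. Since $E\min\{\psi_0(x+Z),1\}\to1$ as $|x|\to\infty$, we have $E\psi(x+Z)\ge0$ outside a compact interval independent of $K$. On that interval, Dini's theorem gives the same inequality for large $K$. Thus
$$E\psi(x+Z)\ge0\quad\text{for all }x. \tag{8}$$
As $K\to\infty$, dominated convergence gives
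$$\gamma:=E\{Z-\psi(Z)\}^2\to e^{-1}+2\epsilon/e+\epsilon^2.$$
We may therefore fix $\psi$ satisfying (8), with $\gamma<1$ arbitrarily close to $1/e$.

The function $\psi$ is bounded, Lipschitz and constant outside a compact interval. Hence $\Psi(x,t)=t\psi(x/t)$, with $\Psi(x,0)=0$, has a finite Lipschitz constant $L$ on $\mathbb R\times[0,\infty)$.

*The estimator.* Put $c_m(p)=\min(1/p,m^{1/2})$, $d_m=c_m-w_m$ and $M=B_0m^{1/2}$. By (3) and (4), $|d_m|\le M$ and $|d_m|\le2B_0c_m$. Define
$$D=\sum_id_m(y_i),\qquad \widehat\sigma^2=\sum_i\{d_m(y_i)-D/m\}^2,$$
$$\check N=\sum_ic_m(y_i)-\Psi(D,\widehat\sigma)-5LM .$$
We have $\sum_ic_m(y_i)\ge m$ and $\widehat\sigma^2\le4B_0^2m^{1/2}\sum_ic_m(y_i)$. The subtracted terms are therefore at most $Cm^{-1/4}\sum_ic_m(y_i)$, so $\check N\ge0$ whenever $m$ exceeds a fixed $m_0$. For $m\le m_0$, set $\check N=m$ instead.

*Conservativeness.* Let $F$ be arbitrary and condition on $m>m_0$. Put $\xi_i=d_m(y_i)-Ed_m(y_i)$, $\sigma^2=\operatorname{var}(D)$ and $\widetilde\sigma^2=\sum_i\xi_i^2$. Suppose that $\sigma>0$. Since $|\xi_i|\le2M$,
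$$E|\widehat\sigma-\widetilde\sigma|\le m^{1/2}E|\bar\xi|\le M,\qquad E|\widetilde\sigma-\sigma|\le\sigma^{-1}(mE\xi_1^4)^{1/2}\le2M. \tag{9}$$
The mean central limit theorem (Goldstein, 2010) states that the Wasserstein-1 distance between a sum of independent centred variables $\xi_i$ with total variance $\sigma^2$ and $\sigma Z$ is at most $\sigma^{-2}\sum_iE|\xi_i|^3$. Here this is at most $2M$. By (8) and (9),
$$E\Psi(D,\widehat\sigma)\ge\sigma E\psi\{E(D)/\sigma+Z\}-5LM\ge-5LM .$$
If $\sigma=0$, then $\widehat\sigma=0$ and the same bound is immediate. Thus $E(\check N\mid m)\le mE(y_1^{-1})=m/\mu$. This also holds for $m\le m_0$, so $E(\check N)\le N$.

*Risk.* Let $f\in\mathcal F$, condition on $m$, and put $U=\widetilde N-m/\mu$. For $m>m_0$,
$$\check N-m/\mu=U+D-\Psi(D,\widehat\sigma)-5LM .$$
By (6) and $0\le\int(1-pc_m)f\le B_0m^{-1/2}$, both $U$ and $D$ have mean $O(m^{1/2})$.

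Since $w_m\le M$, we have $\int pc_mw_m=\int w_m+O(1)$. Also $\int pc_m^2=\frac12\log m+\frac12$. Equation (5) then gives
$$\int pw_md_m=O(1),\qquad \int pd_m^2=\ell(m)+O(1).$$
As $f(p)=f(0)+O(p)$ and $|pw_m|,|pd_m|\le2$, it follows that
$$\operatorname{cov}(U,D)=O(m),\qquad \operatorname{var}(D)\le(m/\mu)\{A\ell(m)+C\}. \tag{10}$$

Take any sequence of densities in $\mathcal F$ with $m\to\infty$. Pass to a subsequence on which $\operatorname{var}(U)/(m\log m)\to v_1^2$ and $\operatorname{var}(D)/(m\log m)\to v_2^2$, with $v_1,v_2\ge0$. All summands are $O(m^{1/2})$. The Lindeberg theorem, (9) and (10) give
$$(m\log m)^{-1/2}(U,D,\widehat\sigma)\ \Rightarrow\ (v_1Z',v_2Z,v_2),$$
where $Z'$ and $Z$ are independent standard normals. The fourth moments on the left are bounded, because the variances are $O(m\log m)$ and the summands are $O(m^{1/2})$. Since $\Psi$ is Lipschitz and positively homogeneous, the conditional second moment of $\check N-m/\mu$, divided by $m\log m$, tends to $v_1^2+\gamma v_2^2$.

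The sequence was arbitrary, so (6) and (10) imply that, uniformly over $\mathcal F$,
$$E\{(\check N-m/\mu)^2\mid m\}\le(m/\mu)A\{\Lambda(m)+\gamma\ell(m)\}+o(m\log m).$$
The function $\Lambda(m)+\gamma\ell(m)=(1-\gamma)\Lambda(m)+\frac\gamma2\log m$ is nondecreasing. Averaging over $m$ and using $E(m/\mu-N)^2=O(N)$ bounds the maximal risk by $\{1+o(1)\}AN\{\Lambda(N)+\gamma\ell(N)\}$. Let $\gamma\to1/e$. ∎

### A.6 Proof of Theorem 4.3

The right side of the equation for $b$ is continuous, positive and nonincreasing in $b$, so there is a unique solution. Put $\tau(p)=\min\{1,(bp)^{-1}\}$ and $t=E_F\{P\tau(P)\}$. Then
$$NE_F(\tau)=b,\qquad Q_N=NE_F(P\tau^2),\qquad p\tau(p)\le1/b .$$
These give $Q_N\le1$ and $t\le1/b$. The defining equation forces $b\to\infty$. By monotone convergence,
$$b^2/N=E_F\min(b,P^{-1})\to\infty. \tag{11}$$

Let $V=N\int_{p>1/b}p^{-1}F(dp)$ and $W=NF(1/b)$. Then $b^2=V+bW$, so $W\le b$. By (1), $\rho_N(F)\le V+W^2\le b^2$.

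*Lower bound.* Delete each individual with probability $\tau(p_i)$ before sampling. The remaining population has binomial size with mean $N-b$. Given its size, its capture probabilities are independent with distribution proportional to $(1-\tau)F$. A conservative estimator therefore has mean at most $N-b$ under this law. Its likelihood ratio with respect to $(N,F)$ is
$$R=\left(1+\frac t{1-\mu}\right)^{N-m}\prod_{i=1}^m\{1-\tau(y_i)\}.$$
By independence between individuals and (11),
$$E(R^2)=\left(1+\frac{Q_N}N+\frac{t^2}{1-\mu}\right)^N\le e^{Q_N+o(1)}.$$
If the risk is finite, then $E\{(N-\widehat N)R\}\ge b$. The Cauchy–Schwarz inequality gives $\Delta_F^2(\widehat N,N)\ge b^2e^{-Q_N+o(1)}$.

*Upper bound.* For $b>1$, let $\lambda=-\log(1-1/b)$. Treating $N$ as a fixed design constant, define
$$\widehat N=N-\lambda^{-1}e^{\lambda N-1}\prod_{i=1}^m\{1-\tau(y_i)\}.$$
Under any pair $(N',F')$, the product has mean $\{1-E_{F'}(P\tau)\}^{N'}\ge e^{-\lambda N'}$. Since $e^{x-1}\ge x$,
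$$E_{N',F'}(\widehat N)\le N-\lambda^{-1}e^{\lambda(N-N')-1}\le N' ,$$
so the estimator is conservative. Its risk at $(N,F)$ is
$$\lambda^{-2}e^{2\lambda N-2}(1-2t+Q_N/N)^N\le b^2\exp(2\lambda N-2-2Nt+Q_N).$$
Integrating the pointwise identity $(1-\tau)(1/b-p\tau)=0$ gives $N/b-Nt=1-Q_N$. By (11), $\lambda N=N/b+o(1)$. The exponent is therefore $-Q_N+o(1)$. ∎

### A.7 Proof of Corollary 4.4

The density satisfies $f(p)\sim\kappa p^{a-1}$ as $p\to0$, for some $\kappa>0$. Suppose first that $a<1$. In the notation of Section A.6,
$$V\sim\frac{N\kappa b^{1-a}}{1-a},\qquad W\sim\frac{N\kappa b^{-a}}a,\qquad\text{so}\qquad b^{1+a}\sim\frac{N\kappa}{a(1-a)} .$$
Consequently
$$Q_N=\frac V{b^2}+N\int_0^{1/b}pf(p)\,dp\to a+\frac{a(1-a)}{1+a}=\frac{2a}{1+a}.$$
For fixed $x>0$, (1) and (11) give
$$b^{-2}\Delta_F^2(\widehat N_{x/b},N)\to ax^{a-1}+(1-a)^2x^{2a}.$$
The first and last terms of (1) are monotone in the threshold. The convergence is therefore locally uniform, and nearly optimal values of $x$ stay in a compact subset of $(0,\infty)$. The limit is minimized at $x^{1+a}=\{2(1-a)\}^{-1}$, so
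$$\rho_N(F)/b^2\to\tfrac12(1+a)\{2(1-a)\}^{(1-a)/(1+a)} .$$
Multiplying by $e^{Q_N}$ gives the stated limit.

If $a=1$, then $V\sim N\kappa\log b$ and $bW=O(N)$. Thus $b^2\sim\frac12\kappa N\log N$ and $1\ge Q_N\ge V/b^2\to1$. The argument of Section A.3, which for a fixed density uses only its positive limit at zero, gives $\rho_N(F)\sim\frac12\kappa N\log N$. The ratio tends to $e$. ∎
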